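# Randomized Metric Distortion of Top-2 Voting, and a Threshold at Top-5

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far randomization can lower the metric distortion of top-2 voting. With $n\ge 8$ candidates, the optimal distortion lies between $3-2/\lfloor 2n/3\rfloor$ and $3-9/(3n+1)$. These bounds differ by less than $1/n^2$ when $3$ divides $n$. More generally, for top-$k$ ballots with $k\ge2$ fixed, the optimal randomized distortion is $3-(k+1)/n+o(1/n)$ if and only if $k\le5$. The threshold comes from the metrics available to the adversary. Against the polar metrics of Sun and Zhu, and even against all subset metrics, the value is $3-(k+1)/n+O(1/n^2)$ for every fixed $k\ge2$. For every $k\ge6$ and all large $n$, we construct elections in which biased metrics with three levels force strictly more. The randomized version of Sun and Zhu's conjecture that polar metrics give the worst case is therefore false.

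**Keywords:** Computational social choice, Metric distortion, Randomized voting, Top-$k$ ballots

## 1 Introduction

A voting mechanism sees how voters order the candidates, but not how much they care. Metric distortion measures what this costs. Voters and candidates lie in an unknown metric space, and voters prefer nearer candidates. A mechanism is judged by the worst ratio between the average distance to its winner and the average distance to the best candidate.

Sun and Zhu [12] settled this problem for deterministic mechanisms when each voter ranks two candidates. With $n\ge6$ candidates, the best possible distortion is exactly $n-1$. To do better with the same ballots, a mechanism must randomize. Randomization helps a great deal, since first choices alone then give distortion $3-2/n$ [10]. The known lower bound for top-2 ballots is $3-2/\lfloor n/2\rfloor$ [9]. It would be tight if a second choice were as good as halving the number of candidates, as it is for deterministic mechanisms.

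A small election shows that a second choice is worth less. Take six candidates and four voters, with ballots $(1,5)$, $(2,5)$, $(3,6)$ and $(4,6)$. Table 1 gives a consistent metric in which candidate 1 is optimal.

**Table 1.** A metric that favors candidate 1.

| Candidate | Voter $(1,5)$ | Voter $(2,5)$ | Voter $(3,6)$ | Voter $(4,6)$ | Total |
|---|---|---|---|---|---|
| 1 | 0 | 1 | 1 | 1 | 3 |
| 2 | 2 | 1 | 3 | 3 | 9 |
| 3 | 2 | 3 | 1 | 3 | 9 |
| 4 | 2 | 3 | 3 | 1 | 9 |
| 5 | 2 | 1 | 3 | 3 | 9 |
| 6 | 2 | 3 | 1 | 1 | 7 |

There are symmetric metrics favoring candidates 2, 3 and 4. Averaged over all four, each of candidates 1 to 4 costs $7.5$, each of candidates 5 and 6 costs $8$, and the optimum costs $3$. Every lottery thus has distortion at least $5/2$, while the known bound is $7/3$.

The metric in Table 1 is one of the $2n$ *polar metrics* of [12]. Sun and Zhu prove that these determine the distortion of every candidate under top-2 ballots. They conjecture that polar metrics still give the worst case for deterministic mechanisms when ballots are longer. We ask both questions for lotteries: what is the optimal distortion with short ballots, and do polar metrics determine it?

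### 1.1 Our results

Let $R_k(n)$ be the best possible worst-case distortion of a randomized top-$k$ mechanism on $n$ candidates. For $k=2$ we find it almost exactly.

**Theorem 1.** *For every $n\ge8$,*
$$3-\frac{2}{\lfloor 2n/3\rfloor}\le R_2(n)\le 3-\frac{9}{3n+1}.$$

| $n$ | 9 | 12 | 30 | First order |
|---|---|---|---|---|
| Previous lower bound [9] | 2.5000 | 2.6667 | 2.8667 | $3-4/n$ |
| Previous upper bound [10] | 2.7778 | 2.8333 | 2.9333 | $3-2/n$ |
| New lower bound | 2.6667 | 2.7500 | 2.9000 | $3-3/n$ |
| New upper bound | 2.6786 | 2.7568 | 2.9011 | $3-3/n$ |

The pattern $3-2/n,\ 3-3/n,\dots$ continues for exactly three more steps. In asymptotic statements, $k$ is fixed and $n\to\infty$.

**Theorem 2.** *Fix $k\ge2$.*

*(a) If $k\le5$, then $R_k(n)=3-\frac{k+1}{n}+O(1/n^2)$, and an explicit mechanism achieves this bound.*

*(b) If $k\ge6$, let $\Delta_k=\frac1{14}\bigl(2\sqrt{k-2}-\sqrt{3(k-1)}\bigr)^2>0$. Then*
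$$3-\frac{k+1-\Delta_k}{n}-o(1/n)\le R_k(n)\le 3-\frac{2+2(k-3)e^{-(k-5)/(k-1)}}{n}+O(1/n^2).$$

Let $R_k^{\rm pol}(n)$ and $R_k^{\rm sub}(n)$ be the corresponding values when the adversary is restricted to polar metrics or to subset metrics (Definition 3). These values have no threshold.

**Theorem 3.** *For every fixed $k\ge2$, both $R_k^{\rm pol}(n)$ and $R_k^{\rm sub}(n)$ equal $3-\frac{k+1}{n}+O(1/n^2)$. In particular, for every $k\ge6$ and all sufficiently large $n$,*
$$R_k^{\rm pol}(n)\le R_k^{\rm sub}(n)<R_k(n).$$

Sun and Zhu already showed that subset metrics can underestimate the distortion of a particular candidate in a particular election. Theorem 3 gives a separation that survives optimizing over both the lottery and the election.

The lower bound $3-(k+1)/n$ generalizes Table 1. For the upper bound, a random voter walks down her ballot in search of a widely approved candidate. An adversary can exploit her when she walks past the optimal candidate, but loses when she stops there. With at most five ranks, her chance of stopping is large enough to compensate. With six it is not, and we turn this failure into a lower bound for all mechanisms.

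### 1.2 Related work

**Distortion.** The notion is due to Procaccia and Rosenschein [11], and its metric version to Anshelevich et al. [2].

**Metric distortion with full rankings.** The deterministic optimum is $3$ [2, 8]. Random Dictatorship also achieves $3$ [3, 7]. Charikar et al. [6] were the first to improve on this by a constant, and Cai et al. [4] reached $2.1248$. Charikar and Ramakrishnan [5] proved a lower bound of $2.1126$ and introduced biased metrics. Their lower bound uses only $(0,1,2,3)$-metrics, which are the 1-core metrics below, and they conjecture that it is optimal.

**Metric distortion with partial rankings.** For deterministic top-$k$ mechanisms, Kempe [10] proved a lower bound of $2n/k-1$, and Anagnostides et al. [1] proved an upper bound of $6n/k+1$. Sun and Zhu [12] found the exact values for $k=2$. For $n\ge6$, their lower bound needs only the $(n-1)$-core metrics. Our top-2 lower bound uses only the other half of the polar family.

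**Randomized mechanisms with partial rankings.** The closest earlier results are the lower bound $3-2/\lfloor n/k\rfloor$ of Gross, Anshelevich and Xia [9], for $k<n/2$, and Kempe's first-choice mechanism with distortion $3-2/n$ [10]. These match at $k=1$. We borrow three techniques. Averaging over 1-core metrics comes from [5], and integrating over the level sets of a biased metric comes from [6]. The last step of our mechanism adapts the reweighting in the Smart Dictatorship rule of [8].

## 2 Preliminaries

There is a set $\mathcal C$ of $n$ candidates and a finite set $V$ of voters. A *top-$k$ profile* $\sigma$ gives each voter an ordered list of $k$ distinct candidates. We write $a\succ_v b$ if $v$ lists $a$ and either lists $b$ later or omits $b$. The relation $a\succeq_v b$ also allows $a=b$.

Let $\nu_a$ be the fraction of voters who list $a$ first, and put $\nu(A)=\sum_{a\in A}\nu_a$. The *approval* $t_a$ is the fraction who list $a$ at all. Expectations $\mathbb E_v$ are over a uniformly random voter.

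A pseudometric $d$ on $V\cup\mathcal C$ is *consistent* with $\sigma$ if $d(v,a)\le d(v,b)$ whenever $a\succ_v b$. The social cost of $a$ is $C_d(a)=\mathbb E_v[d(v,a)]$.

**Definition 1 (Distortion).** For a lottery $p$ over $\mathcal C$, let
$$\mathscr D_\sigma(p)=\sup_{d\text{ consistent with }\sigma}\frac{\sum_w p_wC_d(w)}{\min_c C_d(c)},$$
where $0/0=1$ and a positive number divided by $0$ is $+\infty$. Set $R_k(n)=\sup_\sigma\inf_p\mathscr D_\sigma(p)$, with $\sigma$ ranging over top-$k$ profiles on $n$ candidates.

## 3 Reducing metrics

We use the biased metrics of [5] in the top-$k$ form of [12]. Throughout, a *vector* is an $x\in\mathbb R_{\ge0}^{\mathcal C}$ with at least one zero coordinate.

**Definition 2 (Biased metrics).** For a vector $x$, put
$$r_v=\max_{a\succeq_v b}(x_a-x_b),\qquad z_{v,w}=\min_{b:\,w\succeq_v b}x_b,$$
$$D(x)=\mathbb E_v[r_v],\qquad N_w(x)=\mathbb E_v[z_{v,w}].$$
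The *biased metric* of $x$ has $d(v,w)=r_v/2+z_{v,w}$.

**Lemma 1 (after [5, 12]).** *For every profile and lottery,*
$$\mathscr D_\sigma(p)=1+2\sup_x\frac{\sum_w p_wN_w(x)}{D(x)},\tag{3.1}$$
*where the supremum is over vectors and $0/0=0$.*

Appendix A checks that the known argument applies to lotteries.

**Definition 3 (Subset and polar metrics [12]).** A *subset metric* is the biased metric of a vector in $\{0,1\}^{\mathcal C}$. The zeros of the vector are its *cores*. It is *polar* if it has $1$ or $n-1$ cores. Restricting the supremum in (3.1) to these two families defines $R_k^{\rm sub}(n)$ and $R_k^{\rm pol}(n)$.

We record some consequences of Definition 2. If $v$ omits $w$, then $z_{v,w}=x_w$. If $v$ lists $w$, and $A$ is the set of candidates she lists before $w$, then $z_{v,w}=\min_{b\notin A}x_b$. In both cases,
$$z_{v,w}\le x_w\le r_v+z_{v,w}.\tag{3.2}$$
If $a$ is the first choice of $v$, then $z_{v,a}=0$, so $x_a\le r_v$. Summing over voters whose first choice is outside a set $A\subsetneq\mathcal C$ gives
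$$(1-\nu(A))\min_{b\notin A}x_b\le D(x).\tag{3.3}$$

A *mixture* is a finite list of vectors with nonnegative weights, which need not sum to $1$. Bars denote weighted sums over the list, as in $\bar x_w$, $\bar r_v$, $\bar z_{v,w}$, $\bar N_w$ and $\bar D$.

**Lemma 2.** *Fix a profile and $\lambda>0$.*

*(a) Suppose a mixture has $\bar D>0$ and $\bar N_w\ge\lambda\bar D$ for all $w$. Then every lottery has distortion at least $1+2\lambda$ on one of the mixture's biased metrics.*

*(b) Suppose every mixture has a candidate $w$ with $\bar N_w\le\lambda\bar D$. Then some lottery has distortion at most $1+2\lambda$.*

*Proof.* For (a), a lottery doing better would satisfy $\sum_wp_wN_w(x)\le\lambda'D(x)$ on the whole list, for some $\lambda'<\lambda$. Taking the weighted sum gives a contradiction.

For (b), let $K_x$ be the closed set of lotteries with $\sum_wp_w(N_w(x)-\lambda D(x))\le0$. By the minimax theorem for matrix games, any finitely many of the sets $K_x$ intersect. By compactness of the simplex, all of them do. Now apply Lemma 1. ∎

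## 4 A simple lower bound for all $k$

**Lemma 3.** *For $k\ge2$ and $n\ge k+1$,*
$$R_k^{\rm pol}(n)\ge 3-\frac{2}{\lfloor 2n/(k+1)\rfloor}.$$

*Proof.* Let $a=\lfloor2n/(k+1)\rfloor\ge2$. Call $a$ of the candidates *leaders* and the others *followers*. There are $n-a\ge a(k-1)/2\ge k-1$ followers. Take one voter for each ballot consisting of a leader and then $k-1$ distinct followers. Each leader has approval $1/a$, and each follower has approval $t=(k-1)/(n-a)\le2/a$.

Give weight $1/a$ to the 1-core vector of each leader. Under such a vector, $r_v=0$ if $v$ lists the core first, and $r_v=1$ otherwise. Hence $\bar D=1-1/a$.

A leader $w$ has $N_w=0$ under its own vector and $N_w=1-1/a$ under the others, so $\bar N_w=(1-1/a)^2$. For a follower $w$, we have $z_{v,w}=0$ exactly when $v$ lists $w$ and her leader is not the core. Thus
$$\bar N_w=1-t(1-1/a)\ge1-2/a+2/a^2\ge(1-1/a)^2.$$
Lemma 2(a) applies with $\lambda=1-1/a$. ∎

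## 5 A nearly exact bound for $k=2$

*Proof of Theorem 1.* The lower bound is Lemma 3. For the upper bound, fix a profile and put
$$\epsilon=\frac{9}{6n+2}<\frac15,\qquad \eta=\frac{\epsilon}{1-\epsilon}<\frac14.$$
By Lemma 2(b), it suffices to rule out a mixture with $\bar N_w>(1-\epsilon)\bar D$ for all $w$. Suppose one exists, and scale it so that $\min_w\bar N_w=1$. Then $\bar D<1+\eta$. We show that this requires more than $n$ candidates.

*Counting candidates.* Let $\theta_a$ be the weighted sum of $\min_{b\ne a}x_b$ over the mixture. A voter with ballot $(a,b)$ has $\bar z_{v,a}=0$ and $\bar z_{v,b}=\theta_a$. Put $Y_w=\bar x_w-1$. Since $\bar N_w\ge1$,
$$Y_w\ge\mathbb E_v[\bar x_w-\bar z_{v,w}].\tag{5.1}$$
Every term on the right is nonnegative, so $Y_w\ge0$. A voter with ballot $(a,b)$ contributes $1+Y_a$ to the inequality for $a$, and $1+Y_b-\theta_a$ to the one for $b$. Hence $Y_a>0$, and $Y_b>0$ if $\theta_a<1$. For this voter define
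$$G_v=\begin{cases}\dfrac{1+Y_a}{Y_a}+\dfrac{1+Y_b-\theta_a}{Y_b}&\text{if }\theta_a<1,\\[2ex] \dfrac{1+Y_a}{Y_a}&\text{if }\theta_a\ge1.\end{cases}$$
Dividing (5.1) by $Y_w$ and summing over candidates with $Y_w>0$ gives $\mathbb E_v[G_v]\le n$.

*Two averages.* For a voter with ballot $(a,b)$, put $M_v=\bar r_v-1$. By (3.2),
$$0<Y_a\le M_v,\qquad Y_b\le M_v+\theta_a.\tag{5.2}$$
Put $s_v=\theta_a/M_v$. For any one vector, $\min_{b\ne a}x_b$ is positive for at most one $a$. So (3.3) gives $\sum_a(1-\nu_a)\theta_a\le\bar D$. Also, (5.1) gives $Y_a\ge\nu_a(1+Y_a)$, so $\nu_a/Y_a\le1-\nu_a$ whenever $\nu_a>0$. Therefore
$$\mathbb E_v[M_v]<\eta,\qquad \mathbb E_v[s_v]\le\sum_{a:\,\nu_a>0}\frac{\nu_a\theta_a}{Y_a}\le\bar D<1+\eta.\tag{5.3}$$

*A tangent plane.* For $M>0$ and $s\ge0$, let
$$f(M,s)=\Bigl(1+\frac1M\Bigr)\Bigl(1+\frac1{1+s}\Bigr).$$
Both factors are log-convex, so $f$ is convex. Its tangent plane at $(\eta,1+\eta)$ is
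$$\ell(M,s)=1+\frac1\eta\Bigl(3+\Bigl(\frac{1+\eta}{2+\eta}\Bigr)^2\Bigr)-\alpha M-\beta s,$$
where
$$\alpha=\frac{3+\eta}{\eta^2(2+\eta)},\qquad\beta=\frac{1+\eta}{\eta(2+\eta)^2}.$$
We claim that $G_v\ge\ell(M_v,s_v)$ for every voter. If $\theta_a<1$, then (5.2) gives
$$G_v\ge\frac{1+M_v}{M_v}+1+\frac{1-\theta_a}{M_v+\theta_a}=f(M_v,s_v)\ge\ell(M_v,s_v).$$
If $\theta_a\ge1$, then $s_v\ge1/M_v$, so
$$G_v+\alpha M_v+\beta s_v\ge1+\frac{1+\beta}{M_v}+\alpha M_v\ge1+2\sqrt{\alpha(1+\beta)}.$$
Since $\eta\le1/4$, we have $\alpha\ge13/(9\eta^2)$ and $\beta\ge80/81$. The last expression therefore exceeds $1+10/(3\eta)$. As $\bigl(\frac{1+\eta}{2+\eta}\bigr)^2\le\frac{25}{81}<\frac13$, the claim holds in this case too.

Averaging the claim and using (5.3),
$$n\ge\mathbb E_v[G_v]\ge f(\eta,1+\eta)=\frac3{2\epsilon}-\frac1{2(2-\epsilon)}=n+\frac13-\frac1{2(2-\epsilon)}>n.$$
This is a contradiction. ∎

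## 6 Tight bounds for $k\le5$

We define the mechanism for every $k\ge2$, since it also gives the upper bounds in Theorems 2(b) and 3. It has a parameter $\kappa\in[1,2]$. Set
$$\rho=\kappa e^{2/\kappa-1},\qquad\beta=\frac{\rho}{\rho+k-1},\qquad\delta=\frac{1-\beta}{\kappa},\qquad\epsilon=\frac1{\beta n},\qquad h=8\epsilon.$$
The function $\ln\kappa+2/\kappa-1$ decreases on $[1,2]$, so $2\le\rho\le e$. Hence $\epsilon\le(k+1)/(2n)$, with equality when $\kappa=2$. Also $0<\delta<1$. Throughout this section we assume $n\ge8k(k+1)$, so that $kh\le1/2$.

**Definition 4 (Walking dictatorship).**

1. *Truncate.* Cut every ballot down to its first entry. Then repeat the following while possible. Choose a truncated ballot with fewer than $k$ entries whose last candidate currently appears on at most an $h$ fraction of the truncated ballots, and restore its next entry. At the end, let $T_w$ be the fraction of truncated ballots containing $w$, and put $u_w=\min(T_w,h)/\epsilon$.

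2. *Nominate.* A voter with truncated ballot $(a_1,\dots,a_L)$ sets $s=\max(u_{a_1},\delta)$. With probability $1-\delta/s$ she nominates $a_1$. Otherwise she draws independent uniform $J\in\{2,\dots,k\}$ and $U\in(0,1]$, and sets $H=\kappa s/U$. She nominates the first $a_i$ for which $i=\min(J,L)$ or $u_{a_i}>H$.

3. *Reweight.* Let $\pi_w$ be the probability that a uniformly random voter nominates $w$. Elect $w$ with probability
$$p_w=\frac1Z\cdot\frac{\pi_w}{1-\epsilon u_w},\qquad Z=\sum_b\frac{\pi_b}{1-\epsilon u_b}.$$

Call $w$ *heavy* if $T_w>h$. A voter *passes* the candidates in $A_v=\{a_1,\dots,a_{L-1}\}$. The truncation has three properties.

- **(T1)** A truncated ballot shorter than $k$ ends in a heavy candidate. This is the stopping condition.
- **(T2)** At most an $\epsilon u_w$ fraction of voters pass $w$. The fraction is clearly at most $T_w$. It is also at most $h$, because when the last of these ballots was extended beyond $w$, all of them already contained $w$.
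- **(T3)** If some voter passes $w$, then $\nu_w\le h$. Indeed, first entries are present from the start.

Let $\pi_{v,i}$ be the probability that $v$ nominates $a_i$, and put $P_{v,i}=\sum_{j>i}\pi_{v,j}$. We first bound how often a voter walks beyond a given candidate.

**Lemma 4.** *Every voter has $P_{v,1}\le\delta/u_{a_1}$. If $\kappa(k-3)\le k-1$, then also*
$$P_{v,i}-\pi_{v,i}\le\delta/u_{a_i}\qquad\text{for }2\le i<L.$$

*Proof.* The first bound holds because $P_{v,1}\le\delta/s$. For the second, put $q=\delta/((k-1)s)$ and $\xi=\Pr[H\ge\max_{j\le i}u_{a_j}]$. Then $\xi\le\kappa s/u_{a_i}$. Conditioning on $J$ gives $P_{v,i}=(k-i)q\xi$ and $\pi_{v,i}\ge q\xi$. Since $2\le i\le k-1$,
$$P_{v,i}-\pi_{v,i}\le(k-3)q\xi\le\frac{\kappa(k-3)}{k-1}\cdot\frac{\delta}{u_{a_i}}.\qquad∎$$

The next two lemmas bound the gain and the cost of walking.

**Lemma 5.** $\sum_w\pi_wu_w\ge1+\delta$.

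*Proof.* For $T_w>0$, let $\psi_w=0$ if $w$ is heavy and $\psi_w=1/u_w$ otherwise. Pad each truncated ballot to length $k$ by setting $a_j=a_L$ for $j>L$. By (T1), padded entries have $\psi=0$, so
$$\beta\,\mathbb E_v\Bigl[\sum_{j=1}^k\psi_{a_j}\Bigr]=\beta\sum_{w:\,T_w>0}T_w\psi_w\le\beta n\epsilon=1.$$
It therefore suffices to show, for every voter, that
$$Q:=\sum_{i=1}^L\pi_{v,i}u_{a_i}+\beta\sum_{j=1}^k\psi_{a_j}\ge2+\delta.$$

The branch in which she does not walk contributes $(1-\delta/s)u_{a_1}=s-\delta$ to $Q$. If $a_1$ is heavy, then $s=8$ and we are done. Otherwise $\psi_{a_1}\ge1/s$.

If she walks with $J=j$, her nominee has $u$-value at least $\min(H,u_{a_j})$. For $u>0$,
$$\mathbb E[\min(H,u)]=\int_0^u\min\Bigl(1,\frac{\kappa s}{y}\Bigr)dy\ge\kappa s\Bigl(1+\ln\frac{u}{\kappa s}\Bigr).$$
This is an equality when $u\ge\kappa s$, and otherwise follows from $y\ge1+\ln y$. Since $\delta\kappa=1-\beta$ and $\beta=\rho(1-\beta)/(k-1)$, we get
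$$Q\ge s-\delta+\frac\beta s+\frac{1-\beta}{k-1}\sum_{j=2}^k\bigl(1-\ln(\kappa s)+\ln u_{a_j}+\rho\psi_{a_j}\bigr).$$

Every $w$ with $T_w>0$ satisfies $\ln u_w+\rho\psi_w\ge1+\ln\rho$. For heavy $w$ this holds because $\ln8>2$. For other $w$ it holds because $\ln u+\rho/u$ is minimized at $u=\rho$. Each summand above is thus at least
$$2+\ln(\rho/\kappa)-\ln s=1+2/\kappa-\ln s.$$
Finally, $1/s\ge2-s$ and $1-\ln s\ge2-s$, so
$$Q\ge s+\delta+\frac\beta s+(1-\beta)(1-\ln s)\ge2+\delta.\qquad∎$$

Given a vector $x$, put $z_v=\min_{b\notin A_v}x_b$ and $m=\max_vz_v$. Note that $z_{v,a_j}\le z_v$ for all $j\le L$.

**Lemma 6.** *Suppose that $\kappa(k-3)\le k-1$, or that $x\in\{0,1\}^{\mathcal C}$. Then*
$$\sum_w\pi_wx_w\le D(x)+\delta\epsilon m.$$

*Proof.* Let $F_v=\sum_j\pi_{v,j}(x_{a_j}-r_v)$. We must show $\mathbb E_v[F_v]\le\delta\epsilon m$. By (3.2), $F_v\le0$ whenever $z_v=0$. In particular, we may assume $m>0$.

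For $0\le\tau<m$, let $V_\tau=\{v:z_v>\tau\}$, and let $\mu_\tau>0$ be the fraction of voters in this set. Each of them passes every candidate $w$ with $x_w\le\tau$. So (T2) gives
$$\delta/u_w\le\delta\epsilon/\mu_\tau\qquad\text{whenever }x_w\le\tau.\tag{6.1}$$

*Subset metrics.* Suppose $x\in\{0,1\}^{\mathcal C}$, so that $m=1$. A voter with $F_v>0$ lies in $V_0$ and has $r_v=0$, which forces $x_{a_1}=0$. By Lemma 4 and (6.1), she has $F_v\le P_{v,1}\le\delta\epsilon/\mu_0$. Averaging gives the claim.

*General metrics.* Suppose $\kappa(k-3)\le k-1$, and fix $c$ with $x_c=0$. A voter with $z_v>0$ has $c=a_i$ for some $i<L$. By (3.2), the quantity $x_{a_j}-r_v$ is at most $0$ for $j<i$, at most $-x_{a_1}$ for $j=i$, and at most $z_v$ for $j>i$. Hence
$$F_v\le P_{v,i}z_v-\pi_{v,i}x_{a_1}\le\int_0^{z_v}\bigl(P_{v,i}-\pi_{v,i}\mathbf 1[x_{a_1}>\tau]\bigr)\,d\tau.$$
We bound the integrand by Lemma 4. If $x_{a_1}\le\tau$, it is at most $P_{v,1}\le\delta/u_{a_1}$. If $x_{a_1}>\tau$, then $i\ge2$, and it is at most $\delta/u_c$. In both cases (6.1) bounds it by $\delta\epsilon/\mu_\tau$. Therefore
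$$\mathbb E_v[F_v]\le\int_0^m\mu_\tau\cdot\frac{\delta\epsilon}{\mu_\tau}\,d\tau=\delta\epsilon m.\qquad∎$$

**Lemma 7.** *Under either hypothesis of Lemma 6, walking dictatorship has distortion at most $3-2\epsilon+290k\epsilon^2$ on the biased metric of $x$.*

*Proof.* By (T3), $\nu(A_v)\le(k-1)h$ for every voter. So (3.3) gives
$$m\le\frac{D(x)}{1-(k-1)h}.\tag{6.2}$$

Fix $c$ with $x_c=0$. Let $\omega_w$ be the fraction of voters who pass $c$ and have $w$ on their truncated ballot. By (T2), $\sum_w\omega_w\le kh$.

A voter with $w$ on her truncated ballot has $z_{v,w}=0$ if she does not pass $c$, and $z_{v,w}\le m$ in any case. Thus $N_w(x)\le(1-T_w)x_w+\omega_wm$. We also have $N_w(x)\le x_w$. When $T_w>0$, combine these two bounds with weights $\epsilon u_w/T_w$ and $1-\epsilon u_w/T_w$ to get
$$N_w(x)\le(1-\epsilon u_w)x_w+\frac{h\omega_wm}{T_w}.$$
Since $\pi_w\le T_w$, it follows that
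$$Z\sum_wp_wN_w(x)\le\sum_w\pi_wx_w+\frac{kh^2m}{1-h}.$$
By Lemma 6, (6.2) and $kh\le1/2$, the right side is at most
$$\Bigl(1+\frac{\delta\epsilon+kh^2}{1-kh}\Bigr)D(x)\le(1+\delta\epsilon+144k\epsilon^2)D(x).$$

Lemma 5 gives $Z\ge\sum_w\pi_w(1+\epsilon u_w)\ge1+(1+\delta)\epsilon$. Hence $\sum_wp_wN_w(x)\le\lambda D(x)$, where
$$\lambda=\frac{1+\delta\epsilon+144k\epsilon^2}{1+(1+\delta)\epsilon}\le1-\frac{\epsilon}{1+2\epsilon}+144k\epsilon^2\le1-\epsilon+145k\epsilon^2.\qquad∎$$

*Proof of Theorem 2(a) and the first claim of Theorem 3.* Lemma 3 gives the lower bound $3-(k+1)/n-O(1/n^2)$, using polar metrics alone. For the upper bound take $\kappa=2$, so that $2\epsilon=(k+1)/n$. Lemma 7 applies to subset metrics for every $k$. It applies to all biased metrics when $2(k-3)\le k-1$, that is, when $k\le5$. ∎

*Proof of the upper bound in Theorem 2(b).* Take $\kappa=(k-1)/(k-3)$. Then Lemma 7 applies to all biased metrics, and
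$$2\epsilon n=2+\frac{2(k-1)}{\rho}=2+2(k-3)e^{-(k-5)/(k-1)}.\qquad∎$$

## 7 A stronger lower bound for $k>5$

The condition $k\le5$ was needed only in Lemma 4, where the worst case is position $i=2$. This suggests placing the optimal candidate second on some ballots. We let pairs of leaders share a second choice, called their *deputy*. The key vector takes the values $1,0,2,\dots,2$ along such a ballot. Its entries rise to $2$, yet the voter has only $r_v=1$.

**Lemma 8.** *Fix $k\ge3$ and a rational $\gamma\in(0,1/3)$, and let*
$$g_k(\gamma)=\frac52+\frac{k-1}{2-3\gamma}+\frac{k-2}{2+4\gamma}.$$
*Then $R_k(n)\ge3-g_k(\gamma)/n-O(1/n^2)$, where the implied constant depends on $k$ and $\gamma$.*

*Proof.* Fix an integer $q\ge4$ such that
$$f_1=\frac{2q(k-1)}{2-3\gamma}\qquad\text{and}\qquad f_2=\frac{2q(k-2)}{2+4\gamma}$$
are integers. Note that $f_1\ge k-1$ and $f_2\ge k-2$.

*The profile.* Take $B$ blocks of each of the following two types, on disjoint sets of candidates. Put $\epsilon=1/(4qB)$. Each leader is the first choice of an $\epsilon$ fraction of all voters.

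- A *plain block* has $2q$ leaders and $f_1$ followers. The voters of each leader continue with $k-1$ distinct followers of the block.
- A *paired block* has $2q$ leaders arranged in pairs, one deputy for each pair, and $f_2$ followers. The voters of each leader list that leader's deputy second, and then $k-2$ distinct followers of the block.

In both types, all ordered choices of followers occur equally often.

The blocks use $2qB\,g_k(\gamma)$ candidates. Choose $B$ as large as possible subject to this being at most $n$, and leave any spare candidates unranked. Then $2\epsilon=g_k(\gamma)/n+O(1/n^2)$.

*The mixture.* Spare candidates have value $2$ in every vector. On the other candidates we use four kinds of vectors.

1. For each plain leader, the vector that is $0$ on that leader and $1$ elsewhere, with weight $(1-3\gamma)\epsilon$.
2. For each paired leader, the vector that is $0$ on that leader and $1$ elsewhere, with weight $(1+2\gamma)\epsilon$.
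3. For each deputy, the vector that is $0$ on that deputy, $1$ on its two leaders, $2$ on the rest of its block and $1$ on all other blocks, with weight $2\gamma\epsilon$.
4. The vector that is $1$ on all plain blocks and $0$ on all paired blocks, with weight $(2q-7)\gamma\epsilon$.

The first three kinds have total weight $\frac{1-3\gamma}2+\frac{1+2\gamma}2+\frac\gamma2=1$. Put $\Lambda=1-\epsilon+(2q-4)\gamma\epsilon$. Adding up the weights gives Table 2.

**Table 2.** Approvals and weighted values. Every row satisfies $\bar x_w=\Lambda-\epsilon+t_w$.

| Candidate $w$ | $t_w$ | $\bar x_w$ |
|---|---|---|
| Plain leader | $\epsilon$ | $1-(1-3\gamma)\epsilon+(2q-7)\gamma\epsilon$ |
| Plain follower | $(2-3\gamma)\epsilon$ | $1+(2q-7)\gamma\epsilon$ |
| Paired leader | $\epsilon$ | $1-(1+2\gamma)\epsilon+2(q-1)\gamma\epsilon$ |
| Deputy | $2\epsilon$ | $1-2\gamma\epsilon+2(q-1)\gamma\epsilon$ |
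| Paired follower | $(2+4\gamma)\epsilon$ | $1+2q\gamma\epsilon$ |

*The denominator.* For every vector in the mixture and every voter, $r_v$ equals the value of her leader. There are three cases.

- The vector is constant on her ballot. Since the vector has minimum $0$, $r_v$ equals this constant.
- Her ballot has values $0,1,\dots,1$. All candidates she omits have value at least $1$, so $r_v=0$.
- Her ballot has values $1,0,2,\dots,2$. All candidates she omits have value at least $1$, so $r_v=1$.

Every leader has $\bar x_w=\Lambda$, so $\bar D=\Lambda$.

*The numerator.* Voters who omit $w$ have $z_{v,w}=x_w$. Both $t_w$ and $|1-\Lambda|$ are $O(\epsilon)$. Hence every candidate in a block satisfies
$$\bar N_w\ge(1-t_w)(\Lambda-\epsilon+t_w)=\Lambda-\epsilon+t_w(1-\Lambda+\epsilon-t_w)\ge\Lambda-\epsilon-O(\epsilon^2).$$
Spare candidates have $\bar N_w\ge2$. So Lemma 2(a) applies with $\lambda=1-\epsilon-O(\epsilon^2)$. ∎

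The threshold now appears in a derivative:
$$g_k(0)=k+1,\qquad g_k'(0)=\frac{3(k-1)}4-(k-2)=\frac{5-k}4.$$

*Proof of the lower bound in Theorem 2(b) and the rest of Theorem 3.* Put $y=2-3\gamma$ and $y'=2+4\gamma$, so that $4y+3y'=14$. For $k\ge6$, choose $\gamma$ such that
$$\frac{y'}y=\sqrt{\frac{4(k-2)}{3(k-1)}}.$$
This ratio lies in $(1,2/\sqrt3)$, so $\gamma\in(0,1/3)$. For this choice,
$$g_k(\gamma)=\frac52+\frac{\bigl(2\sqrt{k-1}+\sqrt{3(k-2)}\bigr)^2}{14}=k+1-\Delta_k.$$
Applying Lemma 8 to rationals approaching $\gamma$ gives
$$\limsup_{n\to\infty}\,n\,(3-R_k(n))\le k+1-\Delta_k.$$
On the other hand, Section 6 showed that $n(3-R_k^{\rm sub}(n))\to k+1$. Hence $R_k^{\rm sub}(n)<R_k(n)$ for all large $n$. ∎

## 8 Discussion

For $k\ge6$ we have not determined the coefficient of $1/n$. Theorem 2(b) places the limit points of $n(3-R_k(n))$ in $[6.91,\,6.999]$ for $k=6$, and in $[10.03,\,10.985]$ for $k=10$. Our construction needs the voters of a deputy to be exactly the voters of two leaders. Our mechanism does not examine how such sets are nested, and a sharper one may have to.

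Theorem 3 concerns lotteries and ballots of fixed length. It does not decide the deterministic conjecture of Sun and Zhu [12] or the full-ranking conjecture of Charikar and Ramakrishnan [5]. It does show that the latter cannot be proved by a reduction to $(0,1,2,3)$-metrics that works for every ballot length. For $2\le k\le5$, it remains open whether $R_k^{\rm pol}(n)=R_k(n)$ holds exactly for all $n$.

## AI Disclosure

This paper was written by an AI system. The proofs use no computer calculations and have not been machine-checked.

## A Proof for biased metrics

*Proof of Lemma 1.* Lemma 1 of [12] states that, for every vector and every top-$k$ profile, the distances $r_v/2+z_{v,w}$ extend to a pseudometric consistent with the profile. In this metric, $w$ has social cost $D(x)/2+N_w(x)$. Any $c$ with $x_c=0$ has $N_c(x)=0$ and is therefore optimal. So the left side of (3.1) is at least the right side.

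Conversely, let $d$ be consistent, let $c$ be optimal for $d$, and put $x_a=d(a,c)$. If $a\succeq_vb$, then
$$x_a\le d(v,a)+d(v,c)\le d(v,b)+d(v,c)\le x_b+2d(v,c).$$
Hence $r_v\le2d(v,c)$, and so $D(x)\le2C_d(c)$.

If $w\succeq_vb$, then $d(v,w)\le d(v,b)\le d(v,c)+x_b$. Hence $C_d(w)-C_d(c)\le N_w(x)$. The vector $x$ does not depend on $w$, so we may average this inequality over $p$. If the supremum in (3.1) is a finite number $\lambda$, we obtain
$$\sum_wp_wC_d(w)\le C_d(c)+\lambda D(x)\le(1+2\lambda)C_d(c).\qquad∎$$
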